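# The Value of Predictions in Finite-Dimensional Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions of future examples can make an unlearnable function class online learnable. Bounded finite-dimensional classes, such as constrained linear regression in $\mathbb R^d$, are learnable without them, so there the question is how much predictions help. We answer it up to polylogarithmic factors in $d$. If the Predictor makes at most $M<d$ mistakes, the largest factor by which it reduces the minimax regret, over all $d$-dimensional classes and all horizons, is $(d/(M+1))^{\gamma}$. The exponent $\gamma$ is $1/4$ for the absolute loss, $2/7$ for the square loss on convex classes, $1/3$ for the square loss on general classes, and $1$ in the realizable setting. In particular, a guarantee of $d$ mistakes is worth at most a polylogarithmic factor in $d$ for every such class, however long the stream is.

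## 1 Introduction

In online regression, a learner receives examples $x_1,\dots,x_T$ one at a time and predicts each label before seeing it. Its regret is its total loss minus that of the best function in a class $\mathcal F$. Raman, Xie and Zhou (2025) studied this game when a Predictor forecasts the future examples. With exact forecasts, which is the transductive setting, they showed that learnability is governed by the fat-shattering dimension instead of its sequential version. With $M$ wrong forecasts, they bounded the regret by roughly $(M+1)R^{\mathrm{tr}}(T/(M+1))$, where $R^{\mathrm{tr}}$ is the transductive regret.

These results separate the settings for infinite-dimensional classes, such as functions of bounded variation. Many regression models, including the one in their experiments, are instead linear in finitely many features.

**Example 1.1.** A hospital estimates the duration of each operation by $\langle\theta,x_t\rangle$, where $x_t\in\mathbb R^d$ describes the case and $\theta$ obeys convex constraints. The booking system lists the upcoming cases, and this list has to be revised $M$ times.

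Such a class is learnable with or without the list. Standard bounds only limit the benefit of the list to a factor of about $\sqrt d$ for the absolute loss and $d\log T$ for the square loss. They do not show how the benefit decays with $M$. We therefore ask:

> *By what factor can a Predictor that makes $M$ mistakes reduce the regret of a $d$-dimensional regression problem?*

### 1.1 Our Results

Let $R^{\mathrm{ol}}(T,\mathcal F)$ be the minimax regret without predictions. Let $R^M(T,\mathcal F)$ be the minimax regret given a Predictor that makes at most $M$ mistakes. We define the *value of predictions* as

$$\Gamma(d,M,T)=\sup_{\mathcal F:\ 1\le\dim\mathcal F\le d}\ \frac{R^{\mathrm{ol}}(T,\mathcal F)}{R^M(T,\mathcal F)} .$$

The supremum is over all example spaces and all classes with values in $[-\frac12,\frac12]$. Labels lie in $[-1,1]$.

**Theorem 1.2 (The value of predictions).** *For all $d,T\ge1$ and $M\ge0$, let*

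$$\Lambda=1+\min\left\{\Big(\frac{T}{M+1}\Big)^{p},\ \Big(\frac{d}{M+1}\Big)^{\gamma}\right\},$$

*with the following exponents.*

| Setting | $p$ | $\gamma$ |
|---|---|---|
| Absolute loss, convex or general classes | $1/2$ | $1/4$ |
| Square loss, convex classes | $2/3$ | $2/7$ |
| Square loss, general classes | $1$ | $1/3$ |
| Realizable labels, either loss, general classes | $1$ | $1$ |

*Then, for universal constants $c,C>0$,*

$$\frac{c\,\Lambda}{\log^{2}(2d)}\le\Gamma(d,M,T)\le C\,\Lambda\log^{5/2}(2d).$$

*In the realizable setting both logarithmic factors can be removed.*

Theorem 1.2 combines Theorems 3.1, 4.1 and 5.1. At $M=0$ it gives the largest separation between transductive and online regression in dimension $d$. For linear regression with convex constraints and the square loss, this separation is $d^{2/7}$ up to logarithms.

No factor in the upper bound grows with $T$, which has the following consequence.

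**Corollary 1.3.** *If $M\ge d$, then in each setting above, every class of dimension at most $d$ satisfies $R^{\mathrm{ol}}(T,\mathcal F)\le C\log^{5/2}(2d)\,R^M(T,\mathcal F)$ for all $T$.*

A guarantee of $o(T)$ mistakes suffices to make functions of bounded variation learnable. In dimension $d$, the number of mistakes must instead be compared with $d$. For example, an unknown noiseless linear dynamical system in $\mathbb R^d$ can be predicted with at most $d$ mistakes. For linear classes on its states, no analysis that uses only this mistake bound can gain more than a polylogarithmic factor.

### 1.2 Related Work

**Transductive learning and predictions.** The transductive model is due to Ben-David, Kushilevitz and Mansour (1997); see also Hanneke, Moran and Shafer (2023). For binary classes of Littlestone dimension $k$, Chase, Hanneke, Moran and Shafer (2025) showed that the transductive mistake bound is always $\Omega(\sqrt k)$ and can be $O(\sqrt k)$. Theirs is the closest result in spirit, and they also use a random class indexed by a tree. Our prediction model is that of Raman and Tewari (2024) and Raman, Xie and Zhou (2025), under the zero-one metric.

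**Linear regression.** Bartlett et al. (2015) and Gaillard et al. (2019) study square-loss linear regression with features known in advance, without general constraints on the parameter. For Lipschitz losses and general constraints, online regret is governed by martingale type (Srebro, Sridharan and Tewari, 2011). Transductive regret is governed by Rademacher type. The two notions differ in infinite dimension (James, 1978).

**Other beyond-worst-case models.** Generalized smoothness (Blanchard, Shetty and Rakhlin, 2026), simulators (Voitovych et al., 2026) and random previews (Livni and Singla, 2026) also make VC classes learnable. Our question is different, since we compare two minimax values for the same class.

**Techniques.** The covering tools in Section 2.3 adapt those of Rakhlin, Sridharan and Tewari (2010), Rakhlin and Sridharan (2014), and Gaillard and Gerchinovitz (2015). Block, Dagan and Rakhlin (2021) obtained horizon-free bounds for fractional covers. Random projection is a standard way to lower the rank of a class (Alon et al., 2013). Other borrowed ideas are credited where they are used.

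## 2 Preliminaries

We write $m=M+1$ and $L=\log_2(2d)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants, and $|\cdot|$ is the Euclidean norm. The *dimension* of a class is that of $\operatorname{span}\{f-g:f,g\in\mathcal F\}$. Its *diameter* is $\sup_{f,g,x}|f(x)-g(x)|$.

### 2.1 Online Regression with Predictions

In round $t$ the learner sees $x_t$ and a forecast $\hat x^t\in\mathcal X^T$. It then predicts $\hat y_t$ and sees $y_t\in[-1,1]$. As in the earlier work, forecasts are:

- *consistent*, meaning $\hat x^t_{1:t}=x_{1:t}$;
- *lazy*, meaning $\hat x^t=\hat x^{t-1}$ unless $\hat x^{t-1}_t\ne x_t$, in which case round $t$ is a *mistake*.

We let $R^M(T,\mathcal F)$ be the infimum, over randomized learners, of the worst expected regret on sequences of examples, labels and forecasts with at most $M$ mistakes. The learner thus knows nothing about the Predictor beyond its forecasts and its mistake bound. We have $R^{\mathrm{tr}}=R^0\le R^M\le R^{\mathrm{ol}}$.

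The realizable setting allows only labels $y_t=f(x_t)$ for some $f\in\mathcal F$. Until Section 5, labels are arbitrary.

### 2.2 Shattering

A class *$\alpha$-shatters a tree of depth $j$* if there are examples $x_i(\sigma_{<i})$, witnesses $s_i(\sigma_{<i})\in\mathbb R$ and members $f_\sigma$ of the class such that

$$\sigma_i\big(f_\sigma(x_i)-s_i\big)\ge\alpha/2\qquad\text{for all }\sigma\in\{\pm1\}^j,\ i\le j.$$

The largest such $j$ is the sequential fat-shattering dimension $\mathrm{sfat}_\alpha$. Requiring $x_i$ and $s_i$ to be independent of $\sigma$ gives the fat-shattering dimension $\mathrm{fat}_\alpha$.

**Definition 2.1 (Stages).** A tree *has $m$ stages* if its levels split into at most $m$ consecutive groups, such that the examples in each group depend only on signs from earlier groups. Witnesses may depend on all earlier signs.

A tree of depth at most $m$ has $m$ stages, and a shattered sequence has one stage.

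**Theorem 2.2 (Mendelson and Vershynin, 2003).** *Let $\mathcal G$ have diameter at most $\Delta$, and let $0<\delta<\Delta$. For every probability measure $\mu$, the class has a $\delta$-net $\mathcal N\subseteq\mathcal G$ in $L_2(\mu)$ with $\log|\mathcal N|\lesssim\mathrm{fat}_{c\delta}(\mathcal G)\log(2\Delta/\delta)$.*

### 2.3 Covers and Chaining

An *expert* $h$ outputs a number $h_t$ that depends only on the examples and forecasts seen through round $t$. A set of experts *covers a class at scale $\beta$* if, for every $f$ in the class and every admissible stream, some expert satisfies $\sum_t(f(x_t)-h_t)^2\lesssim\beta^2T$.

**Lemma 2.3 (Chaining).** *Suppose that $\mathcal E_i$ covers $\mathcal F$ at scale $\beta_i=2^{-i}\beta_0$ for $0\le i\le I$, and let*

$$S=\beta_IT+\sum_{i=0}^I\beta_i\sqrt{T\log|\mathcal E_i|}.$$

*Some deterministic learner has square-loss regret $\lesssim\log|\mathcal E_0|+S$. If $|\mathcal E_0|=1$, some deterministic learner has absolute-loss regret $\lesssim S$.*

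*Proof.* For a finite set $\mathcal W$ of experts, $\lambda>0$ and numbers $g_t\in[-1,1]$, put

$$\Phi_t=\frac1\lambda\log\sum_{w\in\mathcal W}\exp\Big(\lambda\sum_{s\le t}g_sw_s-\frac{\lambda^2}2\sum_{s\le t}w_s^2\Big).$$

This is convex in $g_t$. Its average over $g_t=\pm1$ is at most $\Phi_{t-1}$, since $\cosh x\le e^{x^2/2}$. Hence $z_t=\frac12(\Phi_t|_{g_t=1}-\Phi_t|_{g_t=-1})$ satisfies $\Phi_t-g_tz_t\le\Phi_{t-1}$, and

$$\sum_tg_t(w_t-z_t)\le\frac{\log|\mathcal W|}{\lambda}+\frac\lambda2\sum_tw_t^2\qquad(w\in\mathcal W).$$

For $i\ge1$, apply this to $\mathcal W=\mathcal E_i-\mathcal E_{i-1}$ and call the outputs $z^i_t$. Let $h^i\in\mathcal E_i$ approximate $f$. With $\lambda$ tuned, the bound for $w=h^i-h^{i-1}$ is $\lesssim\beta_i\sqrt{T\log(|\mathcal E_i||\mathcal E_{i-1}|)}$. By Cauchy–Schwarz, $\sum_tg_t(f(x_t)-h^I_t)\lesssim\beta_IT$. Thus $Z_t=h^0_t+\sum_iz^i_t$ satisfies $\sum_tg_t(f(x_t)-Z_t)\lesssim S$.

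Extend the square loss linearly beyond errors of size $2$, so that both losses are convex and $4$-Lipschitz. Take $-4g_t$ to be a subgradient of the loss at $Z_t$, and predict $Z_t$ clipped to $[-1,1]$. The regret against $f$ is $\lesssim S$.

For the square loss, run one copy for each $h^0\in\mathcal E_0$. Exponential weights combines $N$ learners at an additive cost $\lesssim\log N$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). ∎

The next lemma provides covers whose size does not depend on $T$.

**Lemma 2.4 (Horizon-free covers).** *Let $\mathcal G$ be a real-valued class of dimension at most $d$ and diameter less than $\Delta$. Let $0<\beta\le\Delta$ and $s=\mathrm{sfat}_\beta(\mathcal G)$. Then $s\le d\log_2(3\Delta/\beta)$. Moreover, $\mathcal G$ is covered at scale $\beta$ on all streams by a set $\mathcal E$ of experts that ignore forecasts, with $\log|\mathcal E|\lesssim s\log(2d\Delta/\beta)$.*

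*Proof.* The $2^s$ shattering functions are $\beta$-separated in the supremum norm, so the first claim is the volume bound. If $s=0$, any one member of $\mathcal G$ is a cover. Assume $s\ge1$.

Cut $\mathbb R$ into half-open cells of length $\beta$. Given $V\subseteq\mathcal G$ and $x$, partition $V$ by the cell of $f(x)$. Let $p_V(x)$ be the value at $x$ of a member of a part with the largest $\mathrm{sfat}_\beta$. Call $x$ an *error* for $f$ if $|f(x)-p_V(x)|>2\beta$.

At an error for $f\in V$, the part containing $f$ has smaller $\mathrm{sfat}_\beta$ than $V$. Otherwise two parts separated by a gap $\beta$ would both have full dimension, giving a deeper tree. Replacing $V$ by this part is a *correction*. Starting from $V=\mathcal G$, at most $s$ corrections occur.

Put $\theta=\beta^2/\Delta^2$. If $T\le s/\theta$, an expert lists the rounds and cells of its corrections. It predicts a point of the listed cell in those rounds and $p_V(x_t)$ in the others.

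If $T>s/\theta$, split time into at most $s/\theta+1$ intervals of length at most $2\theta T/s$. The expert keeps $V$ fixed within each interval and predicts $p_V(x_t)$. As $f$ varies, the sets of error rounds in an interval have VC dimension $\lesssim d$, because each is a union of two positivity sets of $d$-dimensional affine families. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some set of $\lesssim(d/\theta)\log(2/\theta)$ rounds meets every error set of density above $\theta$. At the end of the interval, the expert may make one correction at one of these rounds.

For a given $f$, take the expert that corrects whenever the error density exceeds $\theta$. It has at most $3\theta T$ errors, each of size at most $\Delta$, so its squared error is at most $7\beta^2T$.

In both cases, each of the at most $s$ corrections has $\mathrm{poly}(d,s,\Delta/\beta)$ possible descriptions. ∎

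## 3 Upper Bounds on the Value of Predictions

**Theorem 3.1 (Upper bound).** *In the first three settings of Theorem 1.2, every class of dimension at most $d$ satisfies $R^{\mathrm{ol}}(T,\mathcal F)\lesssim L^{5/2}\Lambda\,R^M(T,\mathcal F)$.*

**Overview.** An $\alpha$-shattered tree of depth $j\le T$ forces online regret of order

$$\psi(j,\alpha)=\begin{cases}\alpha\sqrt{jT}&\text{for the absolute loss,}\\ \min\{j,\ \alpha\sqrt{jT}\}&\text{for the square loss.}\end{cases}$$

If the tree has $m$ stages, it forces this regret even with predictions. We convert an arbitrary tree into one with $m$ stages in two ways. Shortening it loses a factor $(j/m)^p$, and using the dimension loses a factor $(d/j)^{1/2}$. Balancing the two gives $1/\gamma=1/p+2$.

### 3.1 Regret Forced by Trees with Few Stages

For the absolute loss, the next lemma follows the repetition argument of Hanneke, Moran and Shafer (2023) and Raman, Xie and Zhou (2025). The square loss needs another argument, because $f_\sigma$ may lie far from the witness.

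**Lemma 3.2.** *If $\mathcal F$ $\alpha$-shatters a tree of depth $j\le T$ with $m$ stages, then $R^M(T,\mathcal F)\gtrsim\psi(j,\alpha)$.*

*Proof.* Split time into $j$ blocks of length at least $\lfloor T/j\rfloor$, and show $x_i(\sigma_{<i})$ throughout block $i$. In round 1 and at each mistake, the forecast lists the remaining examples of the current stage, followed by copies of a fixed point. There are at most $m-1$ mistakes, and the forecasts in block $i$ depend only on $\sigma_{<i}$.

*Absolute loss.* Let the labels be independent uniform signs, and let $\sigma_i$ be the sign of their sum $Y_i$ in block $i$. The learner's expected loss is at least $T$, while $f_\sigma$ has loss $T-\sum_iY_if_\sigma(x_i)$. Since $\mathbb E[Y_is_i]=0$, the expected regret is at least $\frac\alpha2\sum_i\mathbb E|Y_i|\gtrsim\alpha\sqrt{jT}$.

*Square loss.* Draw $\sigma$ uniformly and put $\eta=\sqrt{j/(24T)}$. For a round $t$ in block $i$, let $F_t=f_\sigma(x_i)$, and let $\mathbb E_t$ denote expectation given $(\sigma_{<i},y_{<t})$. Define

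$$\bar\sigma_t=\mathbb E_t\sigma_i,\qquad\mu_t=\mathbb E_tF_t,\qquad v_t=\mathbb E_t(F_t-\mu_t)^2.$$

Given $\sigma$ and the past labels, draw $y_t\in\{\pm1\}$ with mean $F_t+\eta(\sigma_i-\bar\sigma_t)$. Then $\mathbb E_ty_t=\mu_t$, so no learner does better than predicting $\mu_t$. We have

$$(\mu_t-y_t)^2-(F_t-y_t)^2=2(y_t-\mu_t)(F_t-\mu_t)-(F_t-\mu_t)^2.$$

Also $\mathbb E_t[(\sigma_i-\bar\sigma_t)(F_t-s_i)]\ge\frac\alpha2\mathbb E_t|\sigma_i-\bar\sigma_t|=\frac\alpha2(1-\bar\sigma_t^2)$. With $W=\sum_t\mathbb Ev_t$, the expected regret is therefore at least

$$W+\eta\alpha\sum_t\mathbb E(1-\bar\sigma_t^2).\tag{1}$$

Bounding relative entropy by $\chi^2$ divergence and using $|\mu_t|\le\frac12$ gives

$$I(\sigma;y_t\mid\sigma_{<i},y_{<t})\le3(\mathbb Ev_t+\eta^2).\tag{2}$$

Let $\tilde\sigma_i$ be the conditional mean of $\sigma_i$ given $\sigma_{<i}$ and the labels through block $i$. By Pinsker's inequality, the corresponding conditional entropy is at most $\log2-\mathbb E\tilde\sigma_i^2/2$. By the chain rule, these entropies and the left sides of (2) sum to $j\log2$. Hence $\sum_i\mathbb E\tilde\sigma_i^2\le6(W+\eta^2T)$.

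If $W\ge j/24$, we are done by (1). Otherwise $\sum_i\mathbb E\tilde\sigma_i^2\le j/2$. By Jensen's inequality, $\mathbb E\bar\sigma_t^2\le\mathbb E\tilde\sigma_i^2$ in block $i$. So (1) is at least $\eta\alpha T/4\gtrsim\alpha\sqrt{jT}$. ∎

From now on let $\rho=R^M(T,\mathcal F)$, which is positive by Lemma 3.2 unless $\mathcal F$ is a singleton. Put $\tau=\rho$ for the absolute loss and $\tau=\min\{\rho,\sqrt\rho\}$ for the square loss. We next confine the relevant scales to a range that is polynomial in $d$.

**Lemma 3.3 (Localization).** *The class $\mathcal F$ is a union of $N$ subclasses of diameter less than $\Delta:=Cd\tau/\sqrt T$. Here $N=1$ for the absolute loss, and $\log N\lesssim\rho$ for the square loss.*

*Proof.* Lemma 3.2 with $j=1$ gives $\rho\ge c_0\,\psi(1,\operatorname{diam}\mathcal F)$ for a constant $c_0\le1$. This settles the absolute loss, and the square loss when $\rho<c_0$. If $\rho\ge c_0$ and $T\le d$, one subclass suffices, since the diameter is at most $1$.

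In the remaining case, take a basis $\phi=(\phi_1,\dots,\phi_{d'})$ of $\operatorname{span}(\mathcal F-\mathcal F)$. Choose points $z_1,\dots,z_{d'}$ maximizing $|\det(\phi(z_i))_i|$ up to a factor $2$. By Cramer's rule, $\|g\|_\infty\le2\sum_i|g(z_i)|$ on this span. Fix a sequence of examples containing each $z_i$ at least $T/(2d)$ times. Then $\sum_tg(x_t)^2\ge T\|g\|_\infty^2/(8d^2)$.

Suppose that $N=\lceil e^{C_1\rho}\rceil$ members of $\mathcal F$ are pairwise $C_2d\sqrt{\rho/T}$-separated in the supremum norm. Draw $f$ uniformly from them, and draw independent labels $y_t\in\{\pm1\}$ with means $f(x_t)$. The calculations behind (1) and (2), with $\eta=0$, give $I(f;y_{1:T})\le3\rho$.

On the other hand, any two of these label distributions have Hellinger affinity at most $\exp(-\frac18\sum_t(f-f')(x_t)^2)\le e^{-C_2^2\rho/64}$. If $C_2$ is large in terms of $C_1$, maximum likelihood errs with probability at most $1/4$. Fano's inequality then gives $I(f;y_{1:T})\ge\frac34C_1\rho-\log2$, a contradiction for large $C_1$. The balls around a maximal separated set give the required subclasses. ∎

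### 3.2 Reducing the Number of Stages

Our first conversion removes all adaptivity from a tree by using the dimension.

**Lemma 3.4.** *Let $\mathcal G$ have dimension at most $d$ and diameter less than $\Delta$, and suppose it $\alpha$-shatters a tree of depth $j$. For $\delta=\frac\alpha5\min\{1,\sqrt{j/d}\}$,*

$$\mathrm{fat}_{c\delta}(\mathcal G)\gtrsim j/\log(2\Delta/\delta).$$

*Proof.* Draw $\sigma$ uniformly, and let $\mu$ be the average over $i\le j$ of the laws of $x_i(\sigma_{<i})$. By Theorem 2.2, it suffices to rule out a $\delta$-net $\mathcal N\subseteq\mathcal G$ in $L_2(\mu)$ with $\log|\mathcal N|\le j/4$.

Suppose one exists, and let $g\in\mathcal N$ be nearest to $f_\sigma$. Put $\bar\sigma_i=\mathbb E[\sigma_i\mid\sigma_{<i},g]$ and $\xi_i=\sigma_i-\bar\sigma_i$. Pinsker's inequality and the chain rule give $\sum_i\mathbb E\bar\sigma_i^2\le2I(\sigma;g)\le j/2$. Both $s_i$ and $g(x_i)$ are determined by $(\sigma_{<i},g)$, so

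$$\mathbb E\sum_i\xi_i(f_\sigma-g)(x_i)=\mathbb E\sum_i\xi_i\big(f_\sigma(x_i)-s_i\big)\ge\frac\alpha2\sum_i\mathbb E(1-\bar\sigma_i^2)\ge\frac{\alpha j}4 .$$

Now expand $f_\sigma-g$ in an orthonormal basis $(\phi_k)$ of $\operatorname{span}(\mathcal G-\mathcal G)\subseteq L_2(\mu)$. The $\xi_i$ are martingale differences with conditional variance at most $1$. By Cauchy–Schwarz, the left side is at most

$$\delta\Big(\sum_k\mathbb E\Big(\sum_i\xi_i\phi_k(x_i)\Big)^2\Big)^{1/2}\le\delta\sqrt{dj}\le\frac{\alpha j}5,$$

a contradiction. ∎

The second conversion normally just keeps the first $m$ levels. For convex classes we can do better by averaging $k$ functions and determining one sign for each of them per stage.

**Lemma 3.5.** *Let $\mathcal F$ be convex. Suppose that a subclass of diameter less than $\Delta$ $\alpha$-shatters a tree of depth $j\ge Cmk\log(2j\Delta/\alpha)$. Then $\mathcal F$ $\frac{\alpha}{2k}$-shatters a tree of depth $mk$ with $m$ stages.*

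*Proof.* We use two operations on a set $V$ of at least two of the $2^j$ shattering functions.

- *Split.* Descend the tree, always entering the child with more members of $V$. Some step discards at least $|V|/(2j)$ members. Its node gives a point $x$, a number $s$, and sets $V^\pm\subseteq V$ of size at least $|V|/(2j)$ on which $\pm(f(x)-s)\ge\alpha/2$.
- *Pin at $x$.* Keep a fraction at least $\alpha/(3k\Delta)$ of $V$ on which $f(x)$ is within $\alpha/(4k)$ of a single number.

Start with $k$ copies $V_1,\dots,V_k$ of the full set. One stage goes as follows. For $i=1,\dots,k$, pin $V_i$ at $x_1,\dots,x_{i-1}$ and then split it, which defines $x_i$ and $V_i^\pm$. Next, pin each of $V_i^+$ and $V_i^-$ at $x_{i+1},\dots,x_k$. Given signs $\sigma_1,\dots,\sigma_k$, the next stage starts from the sets $V_i^{\sigma_i}$.

A stage shrinks each set by a factor at most $2j(3k\Delta/\alpha)^k$, so the hypothesis allows $m$ stages. At the end, pick $f_i\in V_i$ and let $f=\frac1k\sum_if_i\in\mathcal F$.

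Consider the point $x_i$ of any stage. For $l\ne i$, the value $f_l(x_i)$ is within $\alpha/(4k)$ of a number determined by the signs preceding $\sigma_i$. So $\sigma_i(kf(x_i)-s')\ge\alpha/4$ for a number $s'$ determined by those signs. ∎

### 3.3 Proof of Theorem 3.1

Fix a subclass $\mathcal G$ from Lemma 3.3 and put $\alpha_*=\tau/\sqrt{dT}$, so that $\Delta/\alpha_*\lesssim d^{3/2}$. We claim that

$$\psi(j,\alpha)\le\Psi:=CL\Lambda\rho\qquad\text{whenever }\alpha\ge\alpha_*\text{ and }1\le j\le\min\{T,\mathrm{sfat}_\alpha(\mathcal G)\}.\tag{3}$$

First, $\psi(aj,b\alpha)\le ab\,\psi(j,\alpha)$ for $a,b\ge1$. Applying Lemma 3.2 to at most $j$ of the shattered points from Lemma 3.4 gives

$$\psi(j,\alpha)\lesssim L\max\{1,d/j\}^{1/2}\rho.\tag{4}$$

Second, we show that

$$\psi(j,\alpha)\lesssim L\max\{1,j/m\}^{p}\rho.\tag{5}$$

For the absolute loss and for the general square loss, apply Lemma 3.2 to the first $\min\{j,m\}$ levels. For the square loss on a convex class, the same argument suffices if $(j/m)^{2/3}\le CL$. Otherwise take $k=\lfloor(j/m)^{1/3}\rfloor$. Lemma 3.5 applies, because $j\lesssim dL$ by Lemma 2.4. Then $\rho\gtrsim\psi(mk,\alpha/(2k))\gtrsim(m/j)^{2/3}\psi(j,\alpha)$, which proves (5).

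If $j\le m$ or $j\ge d$, then (3) follows at once. Otherwise, since $\gamma/p+2\gamma=1$,

$$\min\{(j/m)^p,(d/j)^{1/2}\}\le(j/m)^{\gamma}(d/j)^{\gamma}=(d/m)^\gamma.$$

Together with $j\le T$, this proves (3).

It remains to turn (3) into a learner. Assume $\Psi<T$, since predicting $0$ has regret at most $T$. Take $\beta_0=\Delta$ for the absolute loss and $\beta_0=\min\{\Delta,\sqrt{\Psi/T}\}$ for the square loss. Let $\beta_i=2^{-i}\beta_0$ and $s_i=\mathrm{sfat}_{\beta_i}(\mathcal G)$, and let $I$ be the first index with $\beta_I\le2\Psi/T$. For each $i\le I$, either $s_i=0$ or $\beta_i>\Psi/T$. We apply Lemma 2.3 to the covers of Lemma 2.4.

Consider a scale $\beta_i\ge\alpha_*$. Then (3) rules out $s_i\ge T$, and so it gives

$$\beta_i\sqrt{s_iT}\le\Psi.\tag{6}$$

For the square loss, (3) also allows $s_i\le\Psi$, but this implies (6) because $\beta_i\le\sqrt{\Psi/T}$. There are $O(L)$ such scales, and each contributes $\lesssim\Psi\sqrt L$ to $S$.

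At scales below $\alpha_*$, use $s_i\le d\log_2(3\Delta/\beta_i)$. Their total contribution is $\lesssim\alpha_*\sqrt{dT}\,L\le\rho L$. Hence $S\lesssim L^{3/2}\Psi$.

If $\beta_0=\Delta$, then $|\mathcal E_0|=1$. Otherwise (6) gives $s_0\le\Psi$, so $\log|\mathcal E_0|\lesssim L\Psi$. Thus $\mathcal G$ has a deterministic online learner with regret $\lesssim L^{3/2}\Psi$. For the square loss, combining the learners of all subclasses costs a further $O(\rho)$. ∎

## 4 Lower Bounds on the Value of Predictions

**Theorem 4.1 (Lower bound).** *In the first three settings of Theorem 1.2, $\Gamma(d,M,T)\gtrsim\Lambda/L^2$.*

**Overview.** We place a binary tree of depth $D$ in dimension $nD$ by giving each node a random vector. Without predictions, the learner pays for all $D$ levels. With predictions, it maintains a subtree of polynomial size outside which the random vectors behave typically on the forecast examples. Recording where a path leaves this subtree takes $O(mL)$ bits over the whole stream. The rest of the path is close to a linear function of small Euclidean norm, and this norm does not grow with the number of mistakes.

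### 4.1 The Function Class

Fix integers $n,D$ with $m\le D\le T$ and $nD\le d$. Split $\mathbb R^{nD}$ into $D$ blocks of size $n$. A *node of level* $i\in[D]$ is a string $v\in\{\pm1\}^{i-1}$. It receives a unit vector $w_v$ supported on block $i$, with entries $\pm1/\sqrt n$. The example space is $\mathcal X=\{w_v\}$. For a string $u$ of length $|u|\le D$, put

$$f_u=\sum_{i\le|u|}u_i\,w_{u_{<i}},\qquad\mathcal F_0=\{x\mapsto\langle f_\sigma,x\rangle:\sigma\in\{\pm1\}^D\}.$$

These functions take values in $[-1,1]$ on $\mathcal X$. Since $\langle f_\sigma,w_{\sigma_{<i}}\rangle=\sigma_i$, the class $\mathcal F_0$ $2$-shatters a tree of depth $D$.

A *subtree* is a set of nodes closed under taking prefixes. A *test* is a block-diagonal matrix $A$ with $0\preceq A\preceq I$, and $A^{(i)}$ denotes its $i$-th block. For a node $v$ of level $i$, define its *cost* and *budget* by

$$c_v(A)=w_v^\top Aw_v,\qquad b_v(A)=\frac{L+\operatorname{tr}A^{(i)}}n .$$

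The following lemma is the only property of the vectors that we need.

**Lemma 4.2.** *The vectors can be chosen so that, for every subtree $H$, every map $r:H\to[2m]$ and all tests $A_1,\dots,A_{2m}$,*

$$\sum_{v\in H}c_v(A_{r(v)})\le C_0\sum_{r}\operatorname{tr}A_r+C_0\sum_{v\in H}b_v(A_{r(v)}),$$

*where $C_0$ is universal.*

*Proof.* Choose all signs independently and uniformly. Fix $(H,r)$ with $|H|=h\ge1$, and group the nodes by their level and their value of $r$. For a group of $k$ nodes of level $i$, let $W$ be the $n\times k$ matrix of their vectors. By the standard bound on the norm of a random sign matrix, $W$ lies with probability at least $1/2$ in the convex set

$$\mathcal K=\{W':\|W'\|_{\rm op}\le C(1+\sqrt{k/n})\}.$$

Let $Z$ be the Frobenius distance from $W$ to $\mathcal K$. For every test $A$, the total cost of the group is

$$\|(A^{(i)})^{1/2}W\|_F^2\lesssim(1+k/n)\operatorname{tr}A^{(i)}+Z^2 .$$

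So it suffices that the sum of $Z^2$ over the groups be at most $C'Lh/n$.

Talagrand's (1995) inequality states that $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal C)^2/16)\le1/\Pr[\xi\in\mathcal C]$ for a uniform sign vector $\xi$ and a convex set $\mathcal C$. Hence $\mathbb E\exp(nZ^2/16)\le2$. The groups are independent, so the desired bound fails with probability at most $2^he^{-C'Lh/16}$. There are at most $4^h(2m)^h\le(8d)^h$ pairs $(H,r)$ with $|H|=h$. For large $C'$, the failure probabilities sum to less than $1$. ∎

We fix such vectors. We also use the ridge identity: for $V=\sum_tz_tz_t^\top$ and $\lambda>0$,

$$\min_\theta\Big\{\lambda|\theta|^2+\sum_t\langle f-\theta,z_t\rangle^2\Big\}=\lambda\,f^\top V(V+\lambda I)^{-1}f.\tag{7}$$

### 4.2 Using the Forecasts

Let $B=\lceil T/m\rceil$. Start a new *batch* in round 1, at each mistake, and whenever the current batch has lasted $B$ rounds. There are at most $2m$ batches. Within a batch, the examples agree with the forecast issued in its first round.

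**Lemma 4.3 (Decomposition).** *There are subtrees $H_1\subseteq H_2\subseteq\cdots$ of size at most $2d^2$, with $H_r$ determined at the start of batch $r$, such that the following holds.*

*For $\sigma\in\{\pm1\}^D$, let $u_r$ be the shortest prefix of $\sigma$ outside $H_r$. For $t$ in batch $r$, let $\tilde x_t=x_t$ if the level of $x_t$ exceeds $|u_r|$, and let $\tilde x_t=0$ otherwise. Then there are $\theta\in\mathbb R^{nD}$ and $e\in\mathbb R^T$ with*

$$\langle f_\sigma,x_t\rangle=\langle f_{u_r},x_t\rangle+\langle\theta,\tilde x_t\rangle+e_t,\qquad|\theta|^2\lesssim\frac{DL}n,\qquad|e|^2\lesssim\frac{TL}n .$$

*Proof.* Let $V_0=0$ and $H_0=\emptyset$. At the start of batch $r$, form $V_r$ by adding $xx^\top$ to $V_{r-1}$ for each of the next $B$ forecast examples, beginning with the current one and stopping at round $T$. Then $\operatorname{tr}V_r\le2mB\le4T$. With $\lambda=T/D$, the matrices $A_r=V_r(V_r+\lambda I)^{-1}$ are tests of trace at most $4D$. They increase with $r$, because $V\mapsto V(V+\lambda I)^{-1}$ is operator monotone.

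Grow $H_r$ from $H_{r-1}$ by repeating the following step while possible: add a set $J$ of new nodes such that the result is a subtree and

$$\sum_{v\in J}c_v(A_r)>2C_0\sum_{v\in J}b_v(A_r).$$

Apply Lemma 4.2 to the final subtree $H$, with $r(v)$ the batch in which $v$ was added. It gives

$$\frac{|H|}n\le\sum_{v\in H}b_v(A_{r(v)})\le\sum_r\operatorname{tr}A_r\le2md.$$

Hence $|H|\le2d^2$.

Now fix $\sigma$. Let $N$ be the number of batches, put $u_{N+1}=\sigma$, and define

$$J_r=\{\sigma_{<i}:|u_r|<i\le|u_{r+1}|\}.$$

This set is disjoint from $H_r$, and $H_r\cup J_r$ is a subtree. Since it was not added, its cost under $A_r$ is at most $2C_0$ times its budget.

Let $\tilde V=\sum_t\tilde x_t\tilde x_t^\top$. Its blocks of level at most $|u_1|$ vanish. If $|u_r|<i\le|u_{r+1}|$, only the first $r$ batches contribute to block $i$, so $\tilde V^{(i)}\preceq V_r^{(i)}$. The sets $J_r$ occupy disjoint levels, and therefore

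$$f_\sigma^\top\tilde V(\tilde V+\lambda I)^{-1}f_\sigma\le\sum_r\sum_{v\in J_r}c_v(A_r)\le2C_0\,\frac{DL+\operatorname{tr}A_N}n\lesssim\frac{DL}n .$$

Finally, $\langle f_\sigma-f_{u_r},x_t\rangle=\langle f_\sigma,\tilde x_t\rangle$ in batch $r$, so (7) gives $\theta$ and $e$. ∎

### 4.3 Covering the Class and Its Convex Hull

To handle the convex hull, we approximate a mixture of paths by a few of them. The argument follows the halving method of Matoušek, Welzl and Wernisch (1993). Write $|z|_A^2=z^\top Az$.

**Lemma 4.4.** *Let $A$ be a test, let $K$ be a power of two, and let $f$ be a convex combination of the $f_\sigma$. Some average $\hat f$ of $K$ of the $f_\sigma$, with repetitions allowed, satisfies*

$$|f-\hat f|_A^2\lesssim\frac{\operatorname{tr}A}{K^2}+\frac{DL+\operatorname{tr}A}{nK}.$$

*Proof.* By approximation, assume that $f$ is an average over a multiset of leaves $\sigma$ whose size is a large power of two. We halve this multiset repeatedly.

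Given $2k$ leaves, pair them from the bottom up, so that each node passes at most one unpaired leaf to its parent. Each node then lies on at most one of the tree paths joining paired leaves. Because $A$ is block diagonal, $|f_\sigma-f_{\sigma'}|_A^2$ is at most four times the total cost of the nodes on the path from $\sigma$ to $\sigma'$.

Keep a uniformly random member of each pair. This changes the average by $\frac1{2k}\sum_{\rm pairs}\pm(f_\sigma-f_{\sigma'})$. The proper prefixes of the $2k$ leaves form a subtree with at most $2k$ nodes per level. By Lemma 4.2, for some choice of signs the squared $A$-seminorm of the change is

$$\lesssim\frac1{k^2}\Big(\operatorname{tr}A+\frac{k(DL+\operatorname{tr}A)}n\Big).$$

Summing the seminorms over $k=K,2K,4K,\dots$ proves the lemma. ∎

**Lemma 4.5 (Covers with predictions).** *Let $1/d\le\delta\le1$. On streams with at most $M$ mistakes, each class below is covered at scale $\delta$ by a set $\mathcal E$ with $\log|\mathcal E|\lesssim LQ$, where*

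$$Q=m+\frac{DL}{n\delta^2}\ \text{ for }\mathcal F_0,\qquad Q=\frac m\delta+\frac{DL}{n\delta^2}\ \text{ for }\operatorname{conv}\mathcal F_0 .$$

*Proof.* Consider first the linear functions of norm at most $R$ on the unit ball of $\mathbb R^{d'}$. If they $\delta$-shatter a tree of depth $s$, then $s\delta/2\le R\,\mathbb E|\sum_i\sigma_ix_i|\le R\sqrt s$. So when $R$ and $d'$ are at most polynomial in $d$, Lemma 2.4 covers them at scale $\delta$ with

$$\log|\mathcal E|\lesssim LR^2/\delta^2.\tag{8}$$

Also, each prefix $u_r$ in Lemma 4.3 has at most $|H_r|+1$ possible values. Thus $O(mL)$ bits let an expert compute $\langle f_{u_r},x_t\rangle$ and $\tilde x_t$ online, for any given $\sigma$.

*The class $\mathcal F_0$.* If $\delta^2<L/n$, use all $2^D\le2^Q$ functions as experts. Otherwise the term $e$ in Lemma 4.3 is within the allowed error. Specify the prefixes, and cover $\langle\theta,\tilde x_t\rangle$ using (8).

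*The convex hull.* Fix $f$ and a stream. Let $V=\sum_tx_tx_t^\top$ and $A=V(V+\frac TQI)^{-1}$, a test of trace at most $Q$. Let $K$ be the least power of two that is at least $1/\delta+L/(n\delta^2)$. Then $mK\lesssim Q$, and Lemma 4.4 gives $\hat f=\frac1K\sum_qf_{\sigma^q}$ with $|f-\hat f|_A^2\lesssim\delta^2Q$. By (7), there is $\theta_0$ with

$$|\theta_0|^2\lesssim\delta^2Q,\qquad\sum_t\langle f-\hat f-\theta_0,x_t\rangle^2\lesssim\delta^2T .$$

Decompose each path by Lemma 4.3 as $\langle f_{\sigma^q},x_t\rangle=h^q_t+\langle\theta_q,\tilde x^q_t\rangle+e^q_t$, where $h^q$ is the prefix term.

We next choose weights $\pi_q\ge0$, of total at most $1$, such that $|\sum_q(\frac1K-\pi_q)e^q|^2\lesssim\delta^2T$. If $\delta^2\ge L/n$, take $\pi=0$. Otherwise use Maurey's sampling argument: let $\pi$ be the empirical distribution of $K'=\lceil L/(n\delta^2)\rceil$ independent uniform indices. The expected squared error is $\lesssim TL/(nK')$, so some outcome works.

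Put $a_q=\frac1K-\pi_q$, so that $\sum_q|a_q|\le2$. Up to a total squared error $\lesssim\delta^2T$, the sequence $\langle f,x_t\rangle$ equals

$$\sum_q\pi_q\langle f_{\sigma^q},x_t\rangle+\sum_qa_qh^q_t+\Big[\langle\theta_0,x_t\rangle+\sum_qa_q\langle\theta_q,\tilde x^q_t\rangle\Big].$$

We count the bits needed for the three terms.

1. If $\pi\ne0$, describing $\pi$ and the paths in its support takes $\lesssim K'(D+\log K)\lesssim LQ$ bits.
2. The prefixes of all $K$ paths take $\lesssim KmL\lesssim LQ$ bits.
3. Given these, an expert can compute the vector $3^{-1/2}\big(x_t,(\sqrt{|a_q|}\,\tilde x_t^q)_q\big)$, which has norm at most $1$. The bracket is a linear function of it with squared norm $\lesssim\delta^2Q+DL/n\lesssim\delta^2Q$. By (8), it takes $\lesssim LQ$ bits.

The cover has one expert for each description. Which expert is accurate depends on the whole stream, but each expert runs online. ∎

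### 4.4 Proof of Theorem 4.1

If $m>\min\{d,T\}$, then $\Lambda\le2$ and the claim follows from $\Gamma\ge1$. Otherwise we use the parameters below, with $k\ge1$ the largest integer for which $D\le T$ and $nD\le d$.

| Setting | Class $\mathcal F$ | $a$ | $D$ | $n$ | $\delta_0$ |
|---|---|---|---|---|---|
| Absolute loss | $a\operatorname{conv}\mathcal F_0$ | $\frac12$ | $mk^2$ | $k^2$ | $1$ |
| Square loss, convex | $a\operatorname{conv}\mathcal F_0$ | $\frac12\sqrt{D/T}$ | $mk^3$ | $k^4$ | $1/k$ |
| Square loss, general | $a\mathcal F_0$ | $\frac12\sqrt{D/T}$ | $mk^2$ | $k^4$ | $1/k$ |

The class $2a$-shatters a tree of depth $D$. By Lemma 3.2, $R^{\mathrm{ol}}\ge R^{D-1}\gtrsim\psi(D,2a)$.

To bound $R^M$, apply Lemma 2.3 at the scales $a\delta$ with $\delta=2^{-i}\delta_0$, letting $I\to\infty$. For $\delta\ge1/d$ use Lemma 4.5, except that for the absolute loss $\mathcal E_0$ is just the zero expert. For $\delta<1/d$ use a supremum-norm net of size $(3/\delta)^d$. These small scales contribute $\lesssim a\sqrt{TL/d}$ in total. Summing gives

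$$S\lesssim a\sqrt T\Big(\omega\sqrt{mL}+L^2\sqrt{D/n}\Big),$$

where $\omega=\delta_0$ for $\mathcal F_0$ and $\omega=\sqrt{\delta_0}$ for its convex hull. The square loss incurs the additional term $\log|\mathcal E_0|\lesssim LQ$, with $Q$ evaluated at $\delta_0$. Substituting the parameters yields:

| Setting | $nD$ | $R^{\mathrm{ol}}\gtrsim$ | $R^M\lesssim$ | Ratio $\gtrsim$ |
|---|---|---|---|---|
| Absolute loss | $mk^4$ | $k\sqrt{mT}$ | $L^2\sqrt{mT}$ | $k/L^2$ |
| Square loss, convex | $mk^7$ | $mk^3$ | $L^2mk$ | $k^2/L^2$ |
| Square loss, general | $mk^6$ | $mk^2$ | $L^2m$ | $k^2/L^2$ |

By the choice of $k$, the last column is $\gtrsim\Lambda/L^2$ in each row. ∎

## 5 The Realizable Setting

An exact real label can identify the target function. This observation goes back to Bartlett, Long and Williamson (1996), and Hanneke et al. (2024) use large label spaces to separate transductive from online classification. We show that the effect needs only two dimensions per level of the tree.

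**Theorem 5.1 (Realizable setting).** *For either loss, $\Gamma(d,M,T)=\Theta(1+\min\{d,T\}/m)$.*

*Proof.* *Upper bound.* Let $\phi$ be a basis of $\operatorname{span}(\mathcal F-\mathcal F)$. If $\phi(x_t)$ lies in the span of the earlier feature vectors, its label is determined and the learner loses nothing. At most $\min\{d,T\}$ rounds remain. Split them into consecutive groups of at most $m$.

On each group, run a fresh near-optimal learner with predictions, always forecasting that the current example will repeat. Padding a group with copies of its last example gives a realizable stream with at most $M$ mistakes. Losses are nonnegative, so $R^{\mathrm{ol}}\le\lceil\min\{d,T\}/m\rceil R^M$.

*Lower bound.* Assume $d\ge2$ and let $D=\min\{\lfloor d/2\rfloor,T\}$. Use $D$ blocks of size two, and give the nodes of each level pairwise nonparallel unit vectors $w_v$ in their block. Let $w_v^\perp$ be the rotation of $w_v$ by a right angle. With independent uniform $\theta_\sigma\in[0,1]$, put

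$$f_\sigma=\frac14\sum_{i\le D}\big(\sigma_iw_{\sigma_{<i}}+\theta_\sigma w^\perp_{\sigma_{<i}}\big).$$

A node $v=\sigma_{<i}$ on the path of $\sigma$ has label $\sigma_i/4$. Showing the path of a uniform $\sigma$ therefore gives $R^{\mathrm{ol}}\gtrsim D$. At a node off the path, the label is a nonconstant affine function of $\theta_\sigma$. Almost surely, every such label identifies $\sigma$. Fix an outcome with this property.

With predictions, the learner outputs the label whenever it is determined. Otherwise, at node $v$, it finds the first later forecast node $v'$ that strictly extends $v$, and predicts that the path turns toward $v'$. If there is no such node, it predicts $0$.

Suppose it errs at two on-path nodes, first $v$ and then $v''$, under the same forecast. Then $v''$ strictly extends $v$, so $v'$ exists and is shown no later than $v''$. The error at $v$ means that $v'$ is off the path. So $v'$ comes before $v''$ and reveals $\sigma$, a contradiction.

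The learner thus errs at most once on the path under each of the at most $m$ distinct forecasts, and at most once off the path. Hence $R^M\lesssim m$. ∎

## 6 Conclusions

For $d$-dimensional classes and long horizons, the value of a Predictor is a power of $d/(M+1)$, up to polylogarithmic factors in $d$. The exponent depends on the loss and, for the square loss, on whether the class is convex.

Several questions remain. The polylogarithmic factors are not determined, and we do not know whether Corollary 1.3 holds with a universal constant. Our extremal classes have exponentially large descriptions, so it would be interesting to find structured constraints with a polynomial gain. Finally, we have treated only the zero-one metric, with adversarial or noiseless labels. The corresponding laws for the $\varepsilon$-ball metric and for well-specified noisy labels are not settled here.
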